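# Minimax Optimal Compressive Sensing with Orthonormal Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Zhang and Liang proposed to recover an $s$-sparse signal in $\mathbb C^n$ with random signs by taking each orthonormal measurement with probability of order $\pi_j\log s\log n$, where $\pi_j$ is its $\pi$-coherence. This costs $T\log s\log n$ measurements, where $T=\sum_j\pi_j$. We introduce a smaller coherence and show that, at constant failure probability, order
$$\frac{T\sqrt{\log s}\,\log n}{\log\big(1+T/(s\sqrt{\log s})\big)}$$
measurements suffice for $\ell_1$ minimization. For $s\le n^{1-a}$, with $a>0$ fixed, this order is minimax optimal among all selection rules that know the support. If the sampler also knows the signs, the signs may be arbitrary, the factors $\log s$ disappear, and the resulting order is again optimal. In the same range of $s$, every $s$-sparse signal is therefore recovered from $O(\sqrt{sn})$ of its coefficients in any orthonormal basis. We also prove a converse valid for every basis pair: sampling below a small multiple of the $\pi$-coherence fails.

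**Index Terms**

Compressive sensing, basis pursuit, variable density sampling, coherence, minimax sample complexity.

## I. INTRODUCTION

In many acquisition systems the measurement basis is fixed by the hardware, and the designer only decides which coefficients to acquire. Compressive sensing (CS) shows that few coefficients are enough when the signal is sparse in a second basis. How few depends on the coherence between the two bases.

Let $\Psi,\Phi\in\mathbb C^{n\times n}$ be unitary, and let $\theta_0=\Psi x_0$ have support $S$ of size $s$, where $1\le s<n$. From the entries of $\Phi x_0$ indexed by $\Omega$, the signal is estimated by
$$(\mathbf P)\qquad \min_{x\in\mathbb C^n}\|\Psi x\|_1\quad\text{s.t.}\quad \Phi_\Omega x=\Phi_\Omega x_0 .$$
Put $U=\Phi\Psi^*$ and
$$\mu_j=\max_i|U_{ji}|^2,\qquad \ell_j=\sum_{i\in S}|U_{ji}|^2,\qquad b_j=\max_{i\notin S}|U_{ji}| .$$
Let $p_j$ be the probability of taking measurement $j$, or its expected number of draws in works that sample with replacement. Let $\varepsilon$ be the failure probability. Three explicit sampling rules are relevant here.

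(a) **Local coherence** sampling uses $p_j\gtrsim s\mu_j\log(n/\varepsilon)$ and needs no knowledge of the support [2], [3]; see also [4].

(b) **Oracle-type** sampling, due to Adcock, Boyer and Brugiapaglia, assumes random signs. The hypotheses of [7, Theorem 3.10] amount to $p_j\gtrsim \ell_j\log(n/\varepsilon)+\mu_j\log^2(n/\varepsilon)$.

(c) **$\pi$-coherence** sampling, due to Zhou, Zhang and Liang, also assumes random signs. With
$$\pi_j=\max\{\ell_j,\ \sqrt{\ell_j}\,b_j\},$$
their main theorem [1, Theorem 1] asserts recovery, with failure probability polynomially small in $s$, when
$$p_j\ge\min\{1,\ C\pi_j\log s\log n\}\quad\text{and}\quad p_j\ge s^{-20}. \tag{1}$$

Neither of (b) and (c) implies the other. The necessary condition in [1] involves only $\ell_j$, and its authors suggest that the term $\sqrt{\ell_j}\,b_j$ may be an artifact of their proof. This paper determines which parts of (1) are needed.

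### A. Main Contributions

We define the $\kappa$-coherence and prove a recovery guarantee in the signal and sampling model of [1] (Theorem 1). Up to a constant, it asks no more of any $p_j$ than each of (a), (b) and (c). On strongly coherent measurements it improves (1) by the factor $\sqrt{\log s}\,\log n$.

We then remove the random sign assumption, for a sampler that knows the signs (Theorem 2).

Next, we give a necessary condition for Bernoulli sampling that holds for every basis pair and support (Theorem 3). It shows that the term $\sqrt{\ell_j}\,b_j$ is not an artifact.

Finally, we prove lower bounds for arbitrary sets $\Omega$ that match Theorems 1 and 2 up to constants when $s\le n^{1-a}$ (Theorem 4).

### B. Related Work

Support-dependent guarantees for fixed signs were developed in [5], [6]. The bound in [6] is at least of order $\sum_j\sqrt{\mu_j}\sum_{i\in S}|U_{ji}|$ times $\log s\log(n/\varepsilon)$, and [6, Remark 3.5] indicates that the factor $\log s$ can be removed there. Sampling adapted to a distribution of supports is studied in [8], and optimized Bernoulli sampling in [9]. In matrix completion, the second logarithm was recently removed in [12], [13]. The present problem behaves differently: depending on $\sum_j\pi_j$, two logarithms can be necessary, or less than one can suffice.

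Our proofs use several known ideas. The least-squares certificate goes back to Fuchs [14]. Theorem 2 takes one step of Gross's golfing scheme [10] and then corrects by least squares; Ding and Chen [11] similarly follow independent batches by a correction on a fixed sample. Saving a logarithm through Poisson-type tails is familiar from randomized rounding [18]. The comparison of random signs with Gaussians is standard [19]. The construction for Theorem 4 uses Riesz products, and is in the spirit of lower bounds for small-bias spaces [20] and of inclusion results for random polytopes [21].

### C. Organization and Notations

Section II defines the model and the coherence. Section III states the results, and Section IV concludes. The main proofs are in the appendices. Logarithms are natural, and we write:

- $u_i$: the $i$th column of $U$;
- $A$: the $n\times s$ submatrix of $U$ with columns in $S$, and $a_j^*$ its $j$th row;
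- $\sigma\in\mathbb C^S$: the sign vector, $\sigma_i=(\theta_0)_i/|(\theta_0)_i|$;
- $\|\cdot\|$: the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm.

Thus $A^*A=I$, $A^*u_i=0$ for $i\notin S$, $\ell_j=\|a_j\|^2$ and $\sum_j\ell_j=s$.

## II. SIGNAL MODEL AND $\kappa$-COHERENCE

The support $S$ is fixed and arbitrary. The following sign model is the one used in [1].

**Assumption 1.** *The entries of $\sigma$ are independent, uniform on $\{-1,1\}$, and independent of $\Omega$.*

For $\rho,b>0$ define
$$G(\rho,b)=\frac{\rho b}{\log(1+b/\rho)}=\int_0^1\rho^{2-v}(\rho+b)^v\,dv ,$$
with $G(\rho,0)=\rho^2$ and $G(0,b)=0$. The integral shows that $G$ is homogeneous of degree two, nondecreasing in both arguments and concave in $b$, and that
$$\rho^2\le G(\rho,b)\le\rho^2+\rho b. \tag{2}$$
For $\varepsilon\in(0,1)$ put
$$\Lambda=\log(en/\varepsilon),\qquad L=\min\{s,\log(es/\varepsilon)\},\qquad M=\min\{s,\Lambda\},$$
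so that $1\le L\le M\le\Lambda$.

**Definition 1.** ($\kappa$-coherence) *The $\kappa$-coherence of measurement $j$ is*
$$\kappa_j=\min\Big\{G\big(\sqrt{L\ell_j},\,b_j\big),\ \ \ell_j+Mb_j^2\Big\}.$$

The second term is the quantity behind (a) and (b). The first term is the new one. Its denominator reflects the fact that a unit column has few entries much larger than $\sqrt{L\ell_j}$. Such entries are rarely sampled, so their contribution has a Poisson tail.

## III. MAIN RESULTS

### A. Sampling Scheme and Performance Guarantee

In Theorems 1–3, each index $j$ belongs to $\Omega$ independently with probability $p_j$. The constant $C_0$ is universal. The unoptimized value $C_0=4\cdot10^6$ works.

**Theorem 1.** *Let Assumption 1 hold, and let $\Psi,\Phi$ be any orthonormal bases. If*
$$p_j\ge\min\{1,\ C_0\,\kappa_j\log(en/\varepsilon)\}\qquad\text{for all }j, \tag{3}$$
*then $x_0$ is the unique minimizer of $(\mathbf P)$ with probability at least $1-\varepsilon$.*

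*Proof.* See Appendix A. A union bound over the $n$ measurements would put $\Lambda$ in place of $L$. We avoid it by viewing the size of the best certificate as a seminorm of $\sigma$. This lets us replace $\sigma$ by a Gaussian vector, for which a certificate can be truncated row by row. ∎

**Proposition 1.** *For every $j$,*
$$\kappa_j\le\min\{2L\pi_j,\ \ \ell_j+\Lambda\mu_j,\ \ 2s\mu_j\}.$$
*If $b_j\ge n^{c}\sqrt{L\ell_j}$ for some $c>0$, then $\kappa_j\le \sqrt L\,\pi_j/(c\log n)$.*

*Proof.* By (2), the first term of $\kappa_j$ is at most $L\ell_j+\sqrt{L\ell_j}\,b_j\le2L\pi_j$. For the second term, use $b_j^2\le\mu_j$ and $\ell_j\le s\mu_j$. The last claim follows from the definition of $G$. ∎

Taking $\varepsilon$ to be a negative power of $s$ shows that Theorem 1 contains [1, Theorem 1], without the floor $s^{-20}$. The next result needs no sign model.

**Theorem 2.** *Fix any signal $x_0$, with arbitrary complex signs, and put $\rho_j=(\ell_j+|a_j^*\sigma|^2)^{1/2}$. If*
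$$p_j\ge\min\{1,\ C_0\,G(\rho_j,b_j)\log(en/\varepsilon)\}\qquad\text{for all }j, \tag{4}$$
*then $x_0$ is the unique minimizer of $(\mathbf P)$ with probability at least $1-\varepsilon$.*

*Proof.* See Appendix B. ∎

As in [1], these rules use information about the signal: (3) uses its support, and (4) also uses its signs. The decoder $(\mathbf P)$ uses neither.

### B. Complexity, Sparsity and Coherence Pattern

Define the total coherences
$$T=\sum_j\pi_j,\qquad T_\sigma=T+\sum_j|a_j^*\sigma|\,b_j .$$
Since $\ell_j\le\pi_j\le\sqrt{\ell_j}$ and $\sum_j|a_j^*\sigma|^2=s$, we have $s\le T\le\sqrt{sn}$ and $T_\sigma\le2\sqrt{sn}$. Under Assumption 1, $\mathbb ET_\sigma\le2T$.

**Proposition 2.** *With equality in (3) and in (4), respectively,*
$$\mathbb E|\Omega|\le C_0\Lambda\, s\,G(\sqrt L,T/s)=\frac{C_0\Lambda\sqrt L\,T}{\log\big(1+T/(s\sqrt L)\big)}, \tag{5}$$
$$\mathbb E|\Omega|\le 2C_0\Lambda\, s\,G(1,T_\sigma/s)=\frac{2C_0\Lambda\,T_\sigma}{\log(1+T_\sigma/s)}. \tag{6}$$
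*If $s\le n^{1-a}$ and $\varepsilon\ge1/n$, these bounds are $O_a(\sqrt{snL})$ and $O_a(\sqrt{sn})$ for every basis pair.*

*Proof.* Rows with $\ell_j=0$ contribute nothing. Homogeneity and Jensen's inequality give
$$\sum_jG(\sqrt{L\ell_j},b_j)=\sum_j\ell_j\,G\big(\sqrt L,b_j/\sqrt{\ell_j}\big)\le s\,G(\sqrt L,T/s).$$
Likewise, $\sum_j\rho_j^2=2s$ and $\sum_j\rho_jb_j\le T_\sigma$ give $\sum_jG(\rho_j,b_j)\le2s\,G(1,T_\sigma/s)$. For the last claim, insert the upper bounds on $T$ and $T_\sigma$, using the monotonicity of $G$. ∎

In the examples, $\varepsilon$ is a constant and $s\ge2$.

**Example 1.** (*maximally incoherent*) If all $|U_{ji}|^2=1/n$, then $\kappa_j\le2s/n$. Theorem 1 gives the order $s\log n$ of [2], while (1) gives $s\log s\log n$.

**Example 2.** (*Fourier measurements, Haar sparsity*) In one dimension, $|U_{ji}|^2\lesssim2^{-k(j)-|k(j)-k(i)|}$, where $k(\cdot)$ is the dyadic level [6, Lemma D.1]. Hence $\sum_jb_j^2=O(\log n)$ and $\sum_j|U_{ji}|b_j=O(1)$, so $T_\sigma=O(s)$. Theorem 1 needs $O(\min\{s\log s,\ s+\log^2n\}\log n)$ measurements, and Theorem 2 needs $O(s\log n)$.

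**Example 3.** (*point samples, Haar sparsity*) Let $n$ and $s\le n^{1-a}$ be powers of two. Let $\Phi=I$, and let $S$ index the $s$ coarsest Haar functions. Then $\ell_j=s/n$, $b_j=2^{-1/2}$ and $T=\sqrt{sn/2}$. Rules (a) and (b) give no compression, and (1) gives at least order $\sqrt{sn}\log s\log n$. Theorem 1 gives $O_a(\sqrt{sn\log s})$, and Theorem 2 gives $O_a(\sqrt{sn})$.

### C. Necessary Condition for Every Basis Pair

Define the effective number of measurements
$$m_{\rm eff}=\sum_j\min\{p_j,\ p_j^2/b_j^2\},$$
where the summand is $p_j$ if $b_j=0$.

**Theorem 3.** *Let Assumption 1 hold. For all bases, supports and probabilities $p_j$,*
$$\mathbb P\big(x_0\text{ is a minimizer of }(\mathbf P)\big)\le5\sqrt{m_{\rm eff}/s}.$$
*In particular, if $p_j\le\gamma\pi_j$ for all $j$, this probability is at most $5\sqrt\gamma$.*

*Proof.* See Appendix C. ∎

The number $\pi_j$ is exactly the solution $p$ of $\min\{p,p^2/b_j^2\}=\ell_j$, which explains both of its terms. For every basis pair, the rule $p_j=\min\{1,\gamma\pi_j\}$ thus passes from failure to success between $\gamma\asymp1$ and $\gamma\asymp L\Lambda$. In Example 3, uniform sampling needs order $\sqrt{sn}$ measurements, although the signal lies in a subspace of dimension $s$ with constant $\ell_j$.

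### D. Minimax Optimality

The next result applies to every way of choosing $\Omega$.

**Theorem 4.** *For each $a\in(0,1)$ there are $c_a>0$ and $n_a$ with the following property. Let $n\ge n_a$, $s\le n^{1-a}$, $1/n\le\varepsilon\le1/2$ and $8s\le T_0\le\sqrt{sn}$.*

*(i) There are bases and a support of size $s$, with $T\le T_0$, for which the following holds. If $\Omega$ is a fixed set and, under Assumption 1, $x_0$ minimizes $(\mathbf P)$ with probability at least $1-\varepsilon$, then*
$$|\Omega|\ge c_a\,\frac{\sqrt L\,T_0\log n}{\log\big(1+T_0/(s\sqrt L)\big)} .$$

*(ii) There are bases and a support of size $s$, with $T_\sigma\le2T_0$ for all $\sigma$, such that no signal with this support minimizes $(\mathbf P)$ unless*
$$|\Omega|\ge c_a\,\frac{T_0\log n}{\log(1+T_0/s)} .$$

*Proof.* See Appendix D. ∎

Part (i) extends to random $\Omega$ independent of the signs. If the overall failure probability is at most $\varepsilon/2$, then by Markov's inequality $\Omega$ satisfies the hypothesis with probability at least $1/2$.

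Hence (5) and (6) are optimal up to constants in this range. At $T_0=8s$, for constant $\varepsilon$ and $s\ge 2$, knowing the support costs order $s\log s\log n$ in the worst case. Knowing the signs as well reduces this to $s\log n$ when $T_\sigma=O(s)$.

## IV. CONCLUSION

For $s\le n^{1-a}$ we have found the minimax sample complexity of $(\mathbf P)$ as a function of the total $\pi$-coherence, with and without knowledge of the signs. Independent sampling attains it in both cases. The lower bounds concern the program $(\mathbf P)$ and not arbitrary decoders. We have not treated noisy measurements, and the exact order for $s=n^{1-o(1)}$ is left open.

## APPENDIX A
## PROOF OF THEOREM 1

Call $\nu\in\mathbb C^n$ a *certificate* if it is supported on $\Omega$, $A^*\nu=\sigma$, and $|u_i^*\nu|\le1$ for all $i\notin S$. The first lemma is standard [14].

**Lemma 1.** *The signal $x_0$ minimizes $(\mathbf P)$ if and only if a certificate exists. If its inequalities are strict and $A_\Omega$ is injective, then $x_0$ is the unique minimizer.*

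*Proof.* A certificate exists exactly when $\partial\|\theta_0\|_1$ meets the range of $U_\Omega^*$, which is the optimality condition. If $U_\Omega h=0$, then $\nu^*Uh=0$, so
$$\|\theta_0+h\|_1-\|\theta_0\|_1\ge\operatorname{Re}\sigma^*h_S+\|h_{S^c}\|_1\ge\sum_{i\notin S}(1-|u_i^*\nu|)|h_i| .$$
Under the extra hypotheses this is positive unless $h_{S^c}=0$, and then $h=0$ by injectivity. ∎

Let $\delta_j$ be the indicator of $j\in\Omega$. The function $G$ enters through the following estimate.

**Lemma 2.** *Let $J$ be a set of indices, $K>0$, and $u\in\mathbb C^n$ with $\|u\|\le1$. For $j\in J$ let $\rho_j>0$, and let $\xi_j\in\mathbb C^d$ be deterministic. Suppose that for $j\in J$,*
$$\|\xi_j\|\le\rho_j,\qquad |u(j)|\le\max\{\rho_j,b_j\},\qquad p_j\ge K\,G(\rho_j,b_j).$$
*Then for $0<r\le1$,*
$$\mathbb P\Big(\Big\|\sum_{j\in J}(\delta_j/p_j-1)\,u(j)\,\xi_j\Big\|\ge r\Big)\le2e^{-Kr^2/8}.$$

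*Proof.* See Appendix E. ∎

Put $K=C_0\Lambda$ and $\eta=1/200$, so that $\eta^2K=100\Lambda$. Let $W$ be diagonal, with $w_j=\delta_j/p_j$ if $\ell_j>0$ and $w_j=0$ otherwise. Let $J=\{j:\ell_j>0,\ p_j<1\}$. Outside $J$, the rows of $(W-I)A$ vanish almost surely. By (3), $J$ is a disjoint union $J_1\cup J_2$ with
$$p_j\ge K\,G(\sqrt{L\ell_j},b_j)\ \text{ on }J_1,\qquad p_j\ge K(\ell_j+Mb_j^2)\ \text{ on }J_2 .$$
Set $H=A^*WA$. For $i\notin S$ set
$$c_i=A^*Wu_i=c_i^{(1)}+c_i^{(2)},\qquad c_i^{(k)}=\sum_{j\in J_k}(w_j-1)U_{ji}\,a_j .$$

**Lemma 3.** *Let $\mathcal E$ be the event that $\|H-I\|\le1/2$ and that, for all $i\notin S$,*
$$\|c_i^{(1)}\|\le\eta/\sqrt L,\qquad\|c_i^{(2)}\|\le\eta/\sqrt M .$$
*Then $\mathbb P(\mathcal E)\ge1-\varepsilon/2$.*

*Proof.* See Appendix E. ∎

**Step 1: the certificate seminorm.** On $\mathcal E$ the matrix $A_\Omega$ is injective, and
$$\mathcal N(v)=\min\Big\{\max_{i\notin S}|u_i^*\nu|:\ \operatorname{supp}\nu\subset\Omega,\ A^*\nu=v\Big\}$$
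is a seminorm on $\mathbb C^S$. By Lemma 1 it suffices to show that $\mathbb P(\mathcal E,\ \mathcal N(\sigma)\ge1)\le\varepsilon/2$. The choices $\nu=WAv$ and $\nu=WAH^{-1}v$ give
$$\mathcal N(Hv)\le2\eta\|v\|/\sqrt L,\qquad\mathcal N(v)\le4\eta\|v\|/\sqrt L. \tag{7}$$
If $L=s$, then $\mathcal N(\sigma)\le4\eta<1$ and we are done. From now on $L=\log(es/\varepsilon)<s$.

**Step 2: Gaussian comparison.** Let $g,g'\in\mathbb C^S$ be independent of each other and of $\Omega$, with independent standard normal real and imaginary parts. Fix $\Omega$ in $\mathcal E$. Since $9H^2\succeq(\pi/2)I$, the vector $3Hg$ has the law of
$$\sqrt{\pi/2}\;g+\big(9H^2-(\pi/2)I\big)^{1/2}g' .$$
The conditional mean of this sum given $\operatorname{sgn}\operatorname{Re}g$ is $\operatorname{sgn}\operatorname{Re}g$, which has the law of $\sigma$. By Jensen's inequality,
$$\mathbb P_\sigma(\mathcal N(\sigma)\ge1)\le2\,\mathbb E_\sigma\big(\mathcal N(\sigma)-\tfrac12\big)_+\le2\,\mathbb E_g\big(3\mathcal N(Hg)-\tfrac12\big)_+ .$$
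Let $\mathcal B=\mathcal E\cap\{\mathcal N(Hg)>1/6\}$. Averaging over $\Omega$, and using (7) and the Cauchy–Schwarz inequality, we get
$$\mathbb P(\mathcal E,\ \mathcal N(\sigma)\ge1)\le12\eta\,\mathbb E\big[\|g\|\mathbf 1_{\mathcal B}\big]\le12\eta\sqrt{2s\,\mathbb P(\mathcal B)}. \tag{8}$$

**Step 3: truncation.** Let $y=Ag$. Put $y''_j=y_j$ if $j\in J_1$ and $|y_j|>6\sqrt{L\ell_j}$, and $y_j''=0$ otherwise. Let $y'=y-y''$. Then $Hg=A^*Wy'+A^*Wy''$. For $i\notin S$ we have $u_i^*y=0$, and so
$$u_i^*Wy'=Z_i+(c_i^{(2)})^*g-u_i^*y'',\qquad Z_i=\sum_{j\in J_1}(w_j-1)\overline{U_{ji}}\,y_j' .$$
On $\mathcal E$ we have $\|A^*W^{1/2}\|\le\sqrt{3/2}$. Applying (7) to $A^*Wy''$ yields
$$\mathcal N(Hg)\le\max_{i\notin S}|Z_i|+\max_{i\notin S}|(c_i^{(2)})^*g|+\|y''\|+5\eta\|W^{1/2}y''\|. \tag{9}$$

For the first term, condition on $g$ and apply Lemma 2 with $\xi_j=y_j'/6$ and $\rho_j=\sqrt{L\ell_j}$. The term exceeds $6\eta$ with probability at most $2ne^{-12.5\Lambda}\le e^{-7L}$.

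For the second term, condition on $\Omega$ in $\mathcal E$. If $M=\Lambda$, the term exceeds $6\eta$ with probability at most $ne^{-18\Lambda}$. If $M=s$, it does so with probability at most $\mathbb P(\|g\|^2>36s)\le2^se^{-9s}$. Both bounds are at most $e^{-7L}$.

For the last two terms, note that $|y_j|^2/\ell_j$ is exponential with mean $2$. Since $s\le e^L$,
$$\mathbb E\|W^{1/2}y''\|^2=\mathbb E\|y''\|^2\le s(36L+2)e^{-18L}\le e^{-13L}.$$
By Markov's inequality, each of the events $\|y''\|>1/20$ and $\|W^{1/2}y''\|>1$ has probability at most $e^{-7L}$.

Outside these four exceptional events, (9) is at most $17\eta+1/20<1/6$. Hence $\mathbb P(\mathcal B)\le4e^{-7L}$, and (8) is at most $24\eta\sqrt{2s}\,e^{-3.5L}\le\varepsilon/2$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Put $q_j=p_j/2$ if $p_j<1$, and $q_j=1$ otherwise. Two independent Bernoulli samples $\Omega_1,\Omega_2$ with probabilities $q_j$ can be coupled with $\Omega$ so that $\Omega_1\cup\Omega_2\subset\Omega$. Define their weight matrices $W_1,W_2$ as in Appendix A. With $K=C_0\Lambda/2$, we have $q_j\ge K\,G(\rho_j,b_j)\ge K\ell_j$ whenever $q_j<1$.

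Let $H=A^*W_2A$ and $c_i=A^*W_2u_i$. Apply (11) below, and Lemma 2 with $\xi_j=a_j$. Outside an event of probability $2se^{-K/10}+2ne^{-K/32}$, we obtain $\|H-I\|\le1/2$ and $\|c_i\|\le1/2$ for all $i\notin S$.

Fix such an $\Omega_2$. The vectors $d_i=AH^{-1}c_i$ satisfy $\|d_i\|\le1$ and $|d_i(j)|\le\sqrt{\ell_j}\le\rho_j$. With $y=A\sigma$, define
$$\nu=W_1y-W_2AH^{-1}A^*(W_1-I)y .$$
This vector is supported on $\Omega$, and $A^*\nu=A^*y=\sigma$. For $i\notin S$,
$$u_i^*\nu=u_i^*(W_1-I)y-d_i^*(W_1-I)y .$$
Since $\Omega_1$ is independent of $d_i$, Lemma 2 with $\xi_j=y_j$ applies to both terms. Each has modulus below $1/2$ except with probability $2e^{-K/32}$. The total failure probability is at most $8ne^{-K/32}\le\varepsilon$, and Lemma 1 completes the proof. ∎

## APPENDIX C
## PROOF OF THEOREM 3

We show that every sign vector admitting a certificate is close to a low-dimensional subspace that depends only on $\Omega$.

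If $m_{\rm eff}=0$, then $\Omega$ is empty and the claim is clear. Otherwise discard the indices with $p_j=0$. Split the rest into $I_0=\{j:p_j\ge b_j^2\}$ and $I_1=\{j:p_j<b_j^2\}$. For $j\in I_1$, fix $i(j)\notin S$ with $|U_{j,i(j)}|=b_j$.

Let $B$ have columns $a_j/\sqrt{p_j}$, $j\in\Omega$. Define a matrix $Y$ indexed by $\Omega\times\Omega$ as follows. For $j\in I_0$, put $Y_{jj}=-1$ and let the rest of row $j$ vanish. For $j\in I_1$, put
$$Y_{jj}=0,\qquad Y_{jk}=\sqrt{p_j/p_k}\ \ \overline{U_{k,i(j)}}\big/\overline{U_{j,i(j)}}\quad(k\ne j).$$
Let $D=\sum_{j\in\Omega\cap I_1}p_j/b_j^2$. Then $\mathbb E\|B\|_F^2\le s$ and $\mathbb ED\le m_{\rm eff}$. By independence, and because the columns of $U$ are unit vectors,
$$\mathbb E\|Y\|_F^2\le\sum_{j\in I_0}p_j+\sum_{j\in I_1}\frac{p_j^2}{b_j^2}\sum_k|U_{k,i(j)}|^2\le m_{\rm eff}.$$

Fix $\tau>0$. Separating large and small singular values, write $Y=Y_1+Y_2$ and $B=B_1+B_2$ with
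$$\|Y_2\|\le\tfrac12,\quad\operatorname{rank}Y_1\le4\|Y\|_F^2,\qquad\|B_2\|\le\tau,\quad\operatorname{rank}B_1\le\|B\|_F^2/\tau^2 .$$
Put $R=(I+Y_2)^{-1}$, so that $\|R\|\le2$. The subspace $\mathcal V=\operatorname{range}B_1+\operatorname{range}(BRY_1)$ depends only on $\Omega$, and $\mathbb E\dim\mathcal V\le s/\tau^2+4m_{\rm eff}$.

Suppose $\nu$ is a certificate. Put $t=(\sqrt{p_j}\,\nu_j)_{j\in\Omega}$ and $d=(I+Y)t$. Then $\sigma=Bt$, $d_j=0$ for $j\in I_0$, and
$$d_j=\sqrt{p_j}\;u_{i(j)}^*\nu\big/\overline{U_{j,i(j)}}\qquad(j\in I_1).$$
Therefore $\|d\|^2\le D$. From $t=Rd-RY_1t$ we get $\sigma\in B_2Rd+\mathcal V$. Writing $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, we conclude that
$$s=\|\sigma\|^2\le\|P_{\mathcal V}\sigma\|^2+4\tau^2D. \tag{10}$$

By Assumption 1, $\mathbb E\|P_{\mathcal V}\sigma\|^2=\mathbb E\dim\mathcal V$. Put $x=m_{\rm eff}/s$ and $\tau^2=1/(2\sqrt x)$. Markov's inequality bounds the probability of (10) by
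$$\tau^{-2}+4x+4\tau^2x=4x+4\sqrt x .$$
This is at most $5\sqrt x$ if $\sqrt x\le1/4$, and otherwise the theorem is trivial.

Finally, if $p_j\le\gamma\pi_j$ with $\gamma\le1$, then $\min\{p_j,p_j^2/b_j^2\}\le\gamma\ell_j$. Hence $m_{\rm eff}\le\gamma s$. ∎

## APPENDIX D
## PROOF OF THEOREM 4

The hard basis pair is assembled from copies of one block.

**Lemma 4.** *There are universal $c>0$ and $N_0$ such that the following holds. Let $N\ge N_0$ be a power of two, $4\le\beta\le\sqrt N$ and $1\le t\le N^{1/800}$. There is a real orthogonal matrix $V=[v_1,\dots,v_N]$, with $v_1=N^{-1/2}\mathbf 1$ and all entries at most $2\beta/\sqrt N$ in modulus, such that every $\nu\in\mathbb C^N$ with*
$$|v_1^*\nu|=t,\qquad|v_i^*\nu|\le1\quad(i\ge2)$$
*has at least $c\,G(t,\beta)\log N$ nonzero entries.*

*Proof.* See Appendix E. ∎

Write $F_k$ for the orthogonal Walsh–Hadamard matrix of order $k$, with constant first column. Let $N$ be the largest power of two not exceeding $n/s$, and let $\beta=T_0/(2s)$. Then $N>n^a/2$ and $4\le\beta\le\sqrt N$.

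**Part (i).** Let $k$ be the largest power of two not exceeding $\max\{1,\min\{s,\log_2(s/(4\varepsilon))\}\}$. Since $\log_2(s/(4\varepsilon))\ge\log(es/\varepsilon)-3$, we have $k\ge L/8$. Also $k\le2\log_2n$, so for large $n$ Lemma 4 applies with $t=\sqrt k$. Put $m_0=c\,G(\sqrt k,\beta)\log N$ and $q=\lfloor s/k\rfloor$. Then $qk\ge s/2$.

Form the block diagonal matrix with $qk$ copies of $V$ and an identity block of order $n-qkN\ge s-qk$. Divide the copies into $q$ groups of $k$. In each group, take the $n\times k$ submatrix formed by the first columns of its copies and multiply it on the right by $F_k$. Call the resulting orthogonal matrix $U$, and take $\Phi=U$ and $\Psi=I$. Let $S$ consist of the $qk$ modified columns and $s-qk$ columns of the identity block.

A row in a copy of $V$ has $\ell_j=1/N$ and $b_j\le2\beta/\sqrt N$. Hence $T\le2\beta qk+(s-qk)\le T_0$.

Let $\sigma'\in\{-1,1\}^k$ be the signs of one group. The restriction $\nu'$ of a certificate to the $r$th copy in this group satisfies
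$$v_1^*\nu'=(F_k\sigma')_r,\qquad|v_i^*\nu'|\le1\quad(i\ge2).$$
Call the copy *aligned* if $|(F_k\sigma')_r|=\sqrt k$. This happens with probability $2^{1-k}$. These events are disjoint within a group and independent across groups. By Lemma 4, no certificate exists if an aligned copy contains fewer than $m_0$ sampled rows.

Suppose $|\Omega|<qkm_0/2$. Then at least $qk/2\ge s/4$ copies contain fewer than $m_0$ sampled rows. If $k=1$, every copy is aligned and recovery always fails. If $k\ge2$, then $2^k\le s/(4\varepsilon)$. The probability that none of these copies is aligned is then at most
$$\exp(-2^{1-k}s/4)\le e^{-2\varepsilon}<1-\varepsilon .$$

So success with probability $1-\varepsilon$ forces $|\Omega|\ge sm_0/4$. Homogeneity and monotonicity give $G(\sqrt k,\beta)\ge G(\sqrt L,T_0/s)/8$. Since $\log N\ge(a/2)\log n$ for large $n$, part (i) follows.

**Part (ii).** Use the same construction with $k=1$. For every complex sign vector, $|a_j^*\sigma|=N^{-1/2}$ on the copies of $V$ and $a_j=0$ elsewhere, so $T_\sigma\le2T_0$. A certificate needs at least $c\,G(1,\beta)\log N$ rows in each of the $s$ copies, and $G(1,\beta)\ge G(1,T_0/s)/4$. ∎

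## APPENDIX E
## PROOF OF TECHNICAL LEMMAS

*Proof of Lemma 2.* Let $\varphi(t)=e^t-1-t$. Comparing power series gives, for $t\ge0$ and $0\le\alpha\le1$,
$$\varphi(\alpha t)\le\alpha^2\varphi(t),\qquad2\varphi(t)\le t(e^t-1).$$
Put $B_j=\max\{\rho_j,b_j\}$, $x_j=B_j/\rho_j$, $\lambda=rK/4$ and $t_j=\lambda\rho_jB_j/p_j$. Since $G(\rho,\rho)=\rho^2/\log2\le2\rho^2$, we have $G(\rho_j,B_j)\le2G(\rho_j,b_j)$. The hypothesis on $p_j$ therefore gives $t_j\le(r/2)\log(1+x_j)$, and so
$$e^{t_j}-1\le(1+x_j)^{r/2}-1\le rx_j/2 .$$

Let $X_j$ be the $j$th summand. Its norm is at most $\rho_j|u(j)|/p_j$ if $\delta_j=1$, and at most $\rho_j|u(j)|$ otherwise. Hence
$$\mathbb E\varphi(\lambda\|X_j\|)\le2p_j\,\varphi\Big(\frac{|u(j)|}{B_j}t_j\Big)\le\frac{|u(j)|^2}{B_j^2}\,p_jt_j(e^{t_j}-1)\le\frac{\lambda r}{2}|u(j)|^2 .$$
Theorem 5 bounds the probability by $2e^{-\lambda r/2}=2e^{-Kr^2/8}$. ∎

*Proof of Lemma 3.* We have $H-I=\sum_{j\in J}(w_j-1)a_ja_j^*$ and $p_j\ge K\ell_j$ on $J$. Each summand has norm at most $1/K$, and the sum of the variances is at most $I/K$. Theorem 7 gives
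$$\mathbb P(\|H-I\|>1/2)\le2se^{-K/10}. \tag{11}$$

Lemma 2 with $\xi_j=\sqrt L\,a_j$ and $\rho_j=\sqrt{L\ell_j}$ gives $\mathbb P(\|c_i^{(1)}\|>\eta/\sqrt L)\le2e^{-12.5\Lambda}$.

For $j\in J_2$ put $X_j=K\sqrt M\,(w_j-1)U_{ji}a_j$, and let $Z=\|\sum_jX_j\|=K\sqrt M\,\|c_i^{(2)}\|$. Since $p_j\ge K(\ell_j+Mb_j^2)\ge2K\sqrt{M\ell_j}\,b_j$, we have $\|X_j\|\le1$. Moreover,
$$\mathbb EZ^2\le K^2M\sum_{j\in J_2}\frac{\ell_j|U_{ji}|^2}{p_j}\le KM\le\frac{K^2}{C_0},$$
so $\mathbb EZ\le\eta K/2$. For every unit vector $v$,
$$\sum_{j\in J_2}\mathbb E|v^*X_j|^2\le K^2M\sum_{j\in J_2}\frac{b_j^2|v^*a_j|^2}{p_j}\le K .$$
Theorem 6 with $x=\eta K/2$ gives $\mathbb P(Z>\eta K)\le e^{-\eta^2K/12}\le e^{-8\Lambda}$.

A union bound yields $\mathbb P(\mathcal E^c)\le5ne^{-8\Lambda}\le\varepsilon/2$. ∎

*Proof of Lemma 4.* Put $Q=N^{1/400}$, so that $t\le\sqrt Q$. Throughout, $N$ is sufficiently large and all implied constants are universal.

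**Case 1: $\beta>Q$.** Let $R$ be the power of two in $(\beta^2/2,\beta^2]$. Let $\mathcal H$ be the $R\times R$ matrix whose columns are the Haar basis, with the constant vector first. Take $V=\mathcal H\otimes F_{N/R}$. Its entries are at most $\sqrt{R/N}\le\beta/\sqrt N$ in modulus.

Given $\nu$ as in the lemma, put $\omega_k=\sqrt{R/N}\sum_l\nu_{(k,l)}$. Then $\mathcal H^*\omega$ is a subvector of $V^*\nu$, and its first entry is $v_1^*\nu$. Apart from the first column, the nonzero entries in a row of $\mathcal H$ have moduli $2^{-l/2}$, one for each $1\le l\le\log_2R$. From $\omega=\mathcal H\mathcal H^*\omega$ we get
$$|\omega_k|\le t/\sqrt R+1/(\sqrt2-1)\le4 .$$
On the other hand, $|\sum_k\omega_k|=t\sqrt R$. So $\omega$, and hence $\nu$, has at least $t\sqrt R/4\ge t\beta/6$ nonzero entries. Since $\log(1+\beta/t)\ge(\log N)/800$, this is at least $G(t,\beta)\log N/4800$.

**Case 2: $\beta\le Q$.** Put $m=\lfloor G(t,\beta)\log N/12800\rfloor$. By (2), $1\le m\le Q^3$. We construct $V$ so that no $\nu$ as in the lemma is supported on $m$ indices.

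*Random columns.* Let $r\in\mathbb R^N$ have independent entries, equal to $\beta$ with probability $1/(1+\beta^2)$ and to $-1/\beta$ otherwise. They have mean $0$ and variance $1$. Put $h=4/t$ and $k=\lfloor\beta t/4\rfloor\ge\beta t/8$.

For each set $\Gamma$ of $m$ indices, fix a partition into $\lceil m/k\rceil$ parts $\Gamma_l$ of size at most $k$, and define
$$z(r)=\prod_l\Big(1+h\sum_{j\in\Gamma_l}r_j\Big).$$
Every factor is at least $1-hk/\beta\ge0$. By independence, $\mathbb Ez=1$ and $\mathbb E[zr_j]=h$ for $j\in\Gamma$. Using $1+4x\le(1+x)^4$, we also have
$$\mathbb Ez^2=\prod_l(1+h^2|\Gamma_l|)\le(1+4\beta/t)^{1+8m/(\beta t)}\le5Q\,e^{32m/G(t,\beta)}\le5Q^2 .$$

Draw $\lceil Q^4\rceil$ independent batches, each consisting of $\lceil Q^{20}\rceil$ independent copies of $r$. Call a batch *good for $\Gamma$* if its averages of $z$, $zr_j$ and $r_jr_{j'}$, for $j,j'\in\Gamma$, are all within $Q^{-4}$ of their means.

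There are at most $3Q^6$ such variables, each with second moment at most $5Q^4$. By Chebyshev's inequality, a batch fails to be good for a given $\Gamma$ with probability at most $15/Q^2\le1/2$. So every $\Gamma$ has a good batch, except with probability $N^m2^{-Q^4}=o(1)$.

*Completion to an orthogonal matrix.* Let $d\le Q^{25}=N^{1/16}$ be the total number of copies. Let $X$ be the $N\times d$ matrix with columns $(r-\bar r\mathbf 1)/\sqrt N$, where $\bar r$ is the average entry of $r$. Write $F=F_N$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all the $\bar r$ and all entries of $X^*X-I$ and $X^*F$ are $O(N^{-2/5})$. Fix an outcome with this property in which every $\Gamma$ has a good batch.

Let $F'$ consist of columns $2,\dots,d+1$ of $F$, and put
$$D=X-F',\qquad V=\big(I-2D(D^*D)^{-1}D^*\big)F .$$
The entries of $D^*D-2I$ and of $D^*F+F'^*F$ are $O(N^{-2/5})$. In particular $V$ is well defined. It is orthogonal, being a reflection applied to $F$. Its first column is $N^{-1/2}\mathbf 1$, because $D^*\mathbf 1=0$.

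Each column of $2(D^*D)^{-1}D^*F+F'^*F$ has norm $O(dN^{-2/5})$, and each row of $D$ has norm $O(\beta\sqrt{d/N})$. Therefore $V$ differs from $F+DF'^*F$ entrywise by
$$O(\beta d^{3/2}N^{-9/10})=O(N^{-4/5}).$$
The matrix $F+DF'^*F$ is $F$ with $F'$ replaced by $X$. So the entries of $V$ are at most $2\beta/\sqrt N$ in modulus. Also, each copy $r$ corresponds to a column $\tilde r$ of $\sqrt NV$, other than the first, with $\|\tilde r-r\|_\infty=O(N^{-3/10})=O(Q^{-120})$.

*No sparse vector exists.* Suppose $\nu$ satisfies the conditions of the lemma and is supported on a set $\Gamma$ of size $m$. Put $\omega=\nu/\sqrt N$. Then $|\sum_j\omega_j|=t$, and $|\tilde r^*\omega|\le1$ for every copy.

Let $\langle\cdot\rangle$ denote the average over a batch that is good for $\Gamma$, with $z$ still evaluated at $r$. For $j,j'\in\Gamma$,
$$\langle z\rangle\le2,\qquad|\langle z\tilde r_j\rangle-h|\le2Q^{-4},\qquad|\langle\tilde r_j\tilde r_{j'}\rangle-\mathbf 1_{j=j'}|\le2Q^{-4}.$$
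The third bound gives $1\ge\langle|\tilde r^*\omega|^2\rangle\ge(1-2mQ^{-4})\|\omega\|^2$, so $\|\omega\|_1\le2\sqrt m$. Since $z\ge0$, the first two give
$$4=h\Big|\sum_j\omega_j\Big|\le\langle z\,|\tilde r^*\omega|\rangle+2Q^{-4}\|\omega\|_1\le2+4Q^{-5/2}<4 ,$$
a contradiction. The lemma holds with $c=1/12800$. ∎

## APPENDIX F
## CONCENTRATION INEQUALITIES

**Theorem 5** (Pinelis [15, Theorem 3.1]). *Let $X_1,\dots,X_m$ be independent, bounded, centered random vectors in a Euclidean space. For $\lambda,r>0$,*
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge r\Big)\le2\exp\Big(-\lambda r+\sum_j\mathbb E\big(e^{\lambda\|X_j\|}-1-\lambda\|X_j\|\big)\Big).$$

**Theorem 6** (Klein and Rio [16, Theorem 1.1], applied to a norm). *Let $X_1,\dots,X_m\in\mathbb C^d$ be independent and centered, with $\|X_j\|\le1$. Suppose $\sum_j\mathbb E|v^*X_j|^2\le\varsigma$ for every unit vector $v$. For $Z=\|\sum_jX_j\|$ and $x>0$,*
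$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2\varsigma+4\mathbb EZ+3x}\Big).$$

**Theorem 7** (Matrix Bernstein inequality [17, Theorem 1.4]). *Let $X_1,\dots,X_m$ be independent, centered, Hermitian $d\times d$ matrices with $\|X_j\|\le B$ and $\|\sum_j\mathbb EX_j^2\|\le\varsigma$. For $x>0$,*
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2/2}{\varsigma+Bx/3}\Big).$$
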